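\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=black,citecolor=black,urlcolor=blue}
\newcommand{\err}{\mathrm{err}}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fR}{\mathfrak{R}}
\title{Auditing Analysis Agents Without Step Labels:\\
The Exact Minimax Error of First-Error Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}

When an autonomous agent returns a faulty analysis, a reviewer needs to know where it first went wrong. Annotating that operation is expensive. Faulty analyses without annotation are plentiful, but the operations that inherit an error distinguish them from sound analyses as readily as the error itself does. This paper determines exactly what the missing annotation costs. We consider a finite class of audits, each reading an analysis in order and flagging at most one operation. We assume that error-free prefixes are no more likely in audited analyses than in sound ones, and assume nothing about what follows an error. Suppose an unknown member of the class misplaces the first error with probability at most $\varepsilon$ and flags a sound analysis with probability at most $\alpha$. For a learner given these two bounds, sound analyses, and unannotated audited analyses, the large-sample minimax error, in the worst case over classes and trajectory lengths, is the root $b\ge\varepsilon$ of
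\[b-\varepsilon-\varepsilon\log(b/\varepsilon)=\alpha,\]
capped at one. The root lies within $\alpha$ of $\varepsilon+\sqrt{2\varepsilon\alpha}$. The corresponding error is $\varepsilon$ with annotation, and is one with sound analyses alone whenever $\alpha>0$. An explicit procedure attains the value while never learning whether any of its reports was correct. Its finite-sample bound depends on the logarithm of the class size, and on neither the dimension of the representation nor the length of the analysis. When every member has false-alarm rate at most $\alpha$, a second procedure needs no knowledge of $\varepsilon$, loses at most a further $3\alpha$ in the limit, and certifies its own excess error.

\end{abstract}

\section{Introduction}

Language-model agents now execute long data analyses with little supervision. When one of these analyses is faulty, the operation of most interest is the first erroneous one, since the work before it can be kept and the work after it is suspect. That operation is hard to find. A filter that drops the wrong records may look unremarkable, while the correctly executed operations that consume its output look highly unusual.

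Methods for this task differ in the data they require. Supervised methods use failures in which an expert or a replay procedure has marked the erroneous step. One-class methods use only sound analyses (Yeh et al., 2026). Hassoon and Dredze (2026) developed a statistical theory of the one-class approach and derived a floor on the attributable error that decays as $n^{-1/(d+2)}$ for $n$ sound trajectories in dimension $d$. They concluded that dimension is the binding constraint, and argued that additional audited trajectories do not lower the floor. Their localization results also need the fitted model to be valid, or at least conservative, at the unfamiliar states that follow an error.

A deployment nevertheless accumulates failures, and it is natural to learn from them without annotating them. The obvious difficulty is that a rule trained to separate faulty from sound analyses has no reason to prefer an error to its consequences. The question we address is how close a learner without annotation can come to the audit that annotation would have selected, when that audit is itself imperfect.

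This paper gives the exact answer for locating the first error with a class of sequential audits. The only distributional assumption is a consequence of the predictable corruption model of Hassoon and Dredze: before its first error, an audited trajectory is dominated by the sound law, up to a known factor $\Gamma$ that accounts for selection. If some audit in a finite class has error at most $\varepsilon$ and false-alarm rate at most $\alpha$, then the large-sample minimax error without annotation, in the worst case over classes and lengths, is
\[\min\Big\{1,\ \inf_{\eta>0}\frac{\eta\varepsilon+\Gamma\alpha}{1-e^{-\eta}}\Big\}\]
(Theorem 1). Annotation is therefore worth at most $\sqrt{2\Gamma\alpha}$ in accuracy, and is asymptotically unnecessary when the benchmark audit raises no false alarms. The upper bound comes from a procedure that reweights audits using unannotated trajectories. It remains valid when the errors are chosen adaptively, and its sampling error involves only the logarithm of the class size (Theorem 2). The matching lower bound applies to learners that know both observable laws exactly (Theorem 4).

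Further results concern deployment and the role of each hypothesis. When the whole class has a controlled false-alarm rate, a procedure that is not told $\varepsilon$ nearly attains the same value, does so for every bounded loss that increases with delay, and reports a valid bound on its own excess loss (Theorem 3). For $\Gamma=1$ the minimax value is unchanged when every audited trajectory has one predictable corruption and all other operations are executed correctly (Proposition 2). No comparable guarantee is possible from sound trajectories alone, by selecting a single member of the class, or for classes that use hindsight (Section 7).

Part I develops the setting, the minimax value, and the two procedures. Part II gives the lower bounds. Proofs are in Appendix A.

\subsection{Related work}

Zhang et al.\ (2025) introduced step-level failure attribution for language-model agents. Feng et al.\ (2026) construct conformal sets for the decisive step from annotated calibration failures. Balcan et al.\ (2025) study verifiers that read a reasoning trace in order and stop at its first faulty step, with sample complexity governed by VC dimension when that step is supplied in training. Our audits have the same form, but the step is withheld.

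Nguyen-Thanh et al.\ (2026) proposed learning from unannotated failures and identified downstream contamination as the main obstacle. They address it with spectral scores and attention-based rescoring, evaluated on benchmarks with hyperparameters chosen on an annotated validation split. The present work gives a minimax theory for such data when sound trajectories are also available. Jia, Rakhlin and Xie (2025) showed that outcome supervision can replace process supervision in offline reinforcement learning, up to polynomial factors in the horizon. Their reward-estimation result assumes additive rewards, coverage, and a class containing the true reward. Our benchmark may be wrong on a constant fraction of trajectories, and a gap then persists at every sample size.

Blanchard, Lee and Scott (2010) showed that nominal and unlabelled samples together suffice for optimal novelty detection at a given false-positive rate. That result concerns whether an observation is anomalous, and does not address where in a sequence the anomaly begins. Hanawal, Szepesv\'ari and Saligrama (2016) learn to select among tests without feedback under a dominance condition on the tests. Here the necessary structure comes from time order.

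Several tools are adopted from earlier work. The update in Section 4 is the Prod algorithm of Cesa-Bianchi, Mansour and Stoltz (2007). The expression $(\eta\varepsilon+\Gamma\alpha)/(1-e^{-\eta})$ has the form of the weighted-majority bound (Littlestone and Warmuth, 1994; Freund and Schapire, 1997), with the false-alarm rate in place of the complexity term; those algorithms observe their losses, whereas ours does not. Seeking a lottery that no single alternative can beat follows Bell and Cover (1980) and Fishburn (1984), and the randomized threshold in Section 5 is related to the stable lotteries of Cheng et al.\ (2020). Bousquet, Kane and Moran (2019) established an analogous separation between selection and aggregation in density estimation. The contributions here are the hazard-based surrogate for the unobserved loss, the matching construction, and the resulting exact value, which to our knowledge are new.

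\bigskip\begin{center}\large\textbf{Part I: Attribution from unannotated failures}\end{center}\medskip

\section{Setting}

\subsection{Trajectories and audits}

A trajectory is a sequence $X=(x_0,x_1,\ldots,x_T)$, where $x_0$ is the question and $x_t$ is operation $t$. The entries take values in arbitrary standard Borel spaces, and shorter runs are padded to length $T$. Write $\mathcal{F}_t=\sigma(x_0,\ldots,x_t)$.

Sound trajectories have law $P$. An audited trajectory has an unobserved first-error time $\tau\in\{1,\ldots,T+1\}$, where $T+1$ means that no error occurred. The pair $(X,\tau)$ has law $Q$. We call $(P,Q)$ a model.

An audit is a stopping time $h$ with values in $\{1,\ldots,T+1\}$, so that $\{h=t\}\in\mathcal{F}_t$ for $t\le T$. It flags operation $h$, or nothing if $h=T+1$. The first time an innovation score crosses a threshold is an audit, as is the first objection of a language-model judge that reads one operation at a time. The error and false-alarm rate of an audit are
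\[\err(h)=Q(h\ne\tau),\qquad \fa(h)=P(h\le T).\]
A randomized audit may also use an independent seed, over which these probabilities are averaged. Unless stated otherwise, $\cH$ is a class of $N<\infty$ nonrandomized audits.

\subsection{Assumption}

One condition links the two laws.

\textbf{(B) Prefix domination.} For a known $\Gamma\ge1$, every $t\in\{1,\ldots,T\}$, and every nonnegative $\mathcal{F}_t$-measurable $f$,
\[\E_Q\big[f(X)\,\one\{\tau>t\}\big]\le\Gamma\,\E_P\big[f(X)\big].\]

The condition does not restrict the erroneous operation or anything after it. Later operations may leave the support of $P$, contain further errors, or follow a permanently changed mechanism.

\textbf{Proposition 1 (sources of prefix domination).}

(i) \emph{Predictable corruption.} Let $P$ be generated by valid kernels $K_t(\cdot\mid x_0,\ldots,x_{t-1})$, and let $x_0$ have the same law under $P$ and $Q$. Suppose that for each $t$ there is a $\sigma$-field $\mathcal{G}_t\supseteq\mathcal{F}_{t-1}$ containing $\{\tau>t\}$ such that, on this event, $x_t$ has conditional law $K_t$ given $\mathcal{G}_t$. Then (B) holds with $\Gamma=1$.

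(ii) \emph{Selection.} Suppose (B) holds with constant $\Gamma_0$, and trajectories are submitted for audit with a propensity at most $\Gamma_1$ times its mean. Then the submitted population satisfies (B) with $\Gamma=\Gamma_0\Gamma_1$.

(iii) \emph{Outcome labels.} Let $P$ and $Q$ be obtained from one population by conditioning on $\tau=T+1$ and $\tau\le T$, and let $\pi\in(0,1)$ be the probability of $\tau=T+1$. Suppose that from every error-free prefix the run finishes without error with conditional probability at least $p>0$. Then (B) holds with $\Gamma=\max\{1,\pi(1-p)/(p(1-\pi))\}$.

Part (i) is the corruption model of Hassoon and Dredze (2026) with constant costs, except that the valid kernels are unknown and need not govern any operation after the first error. Part (ii) corresponds to their selection sensitivity parameter.

\textbf{Lemma 1 (early flags are false alarms).} Under (B), every audit, randomized or not, satisfies $Q(h<\tau)\le\Gamma\,\fa(h)$.

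Early flags can thus be controlled with sound data. Late flags cannot be recognized directly, because a flag on a downstream symptom is not a false alarm. They can only be exposed by comparison with another audit that flags sooner.

\section{The price of annotation}

A learner receives $m$ independent sound trajectories, $m$ independent audited trajectories without their error times, and one further audited trajectory. It returns an estimate $\hat\tau$ for the last of these. It may randomize, may read the whole trajectory, and knows $\cH$ and the numbers $\varepsilon,\alpha\in[0,1]$ and $\Gamma$.

Let $\mathcal{M}$ be the set of models satisfying (B) in which some $h\in\cH$ has $\err(h)\le\varepsilon$ and $\fa(h)\le\alpha$. Nothing is assumed about the other members of $\cH$. The minimax error without annotation is
\[\fR(\varepsilon,\alpha,\Gamma)=\sup_{\cH}\ \lim_{m\to\infty}\ \inf_{\text{learner}}\ \sup_{(P,Q)\in\mathcal{M}}\Prb(\hat\tau\ne\tau),\]
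where the outer supremum ranges over finite classes on all trajectory spaces and lengths. The limit exists because a learner may discard data.

For $b\ge\varepsilon$, let
\[\kl(\varepsilon,b)=b-\varepsilon-\varepsilon\log(b/\varepsilon),\qquad \kl(0,b)=b.\]
This is the Kullback--Leibler divergence between Poisson laws with means $\varepsilon$ and $b$. It increases continuously from zero to infinity in $b$. Define $\cE(\varepsilon,u)$ to be the unique $b\ge\varepsilon$ with $\kl(\varepsilon,b)=u$.

\textbf{Theorem 1 (minimax error without annotation).} For all $\varepsilon,\alpha\in[0,1]$ and $\Gamma\ge1$,
\[\fR(\varepsilon,\alpha,\Gamma)=\min\big\{1,\ \cE(\varepsilon,\Gamma\alpha)\big\},\qquad\text{and}\qquad \cE(\varepsilon,u)=\inf_{\eta>0}\frac{\eta\varepsilon+u}{1-e^{-\eta}}.\]
The upper bound is attained by learners that output a randomized audit. If the training failures are annotated, the corresponding minimax error is $\varepsilon$.

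\textbf{Corollary 1 (size of the gap).}

(i) $\varepsilon+\sqrt{2\varepsilon u}\le\cE(\varepsilon,u)\le\varepsilon+\sqrt{2\varepsilon u}+u$.

(ii) $\fR(\varepsilon,\alpha,\Gamma)\le\varepsilon+\sqrt{2\Gamma\alpha}$.

(iii) Writing $a=1-\varepsilon$ for the benchmark accuracy, $\fR<1$ if and only if $\Gamma\alpha<a+(1-a)\log(1-a)$.

The table reports $\fR$ for $\Gamma=1$.

\begin{center}\begin{tabular}{rrrr}\hline
error with annotation & $\alpha=0.001$ & $\alpha=0.01$ & $\alpha=0.05$ \\ \hline
0 & 0.001 & 0.010 & 0.050 \\
0.1 & 0.115 & 0.152 & 0.236 \\
0.3 & 0.325 & 0.384 & 0.508 \\
0.6 & 0.635 & 0.716 & 0.879 \\
\hline\end{tabular}\end{center}

Annotation is most valuable when the benchmark is both inaccurate and prone to false alarms. If either $\varepsilon$ or $\alpha$ vanishes, the square-root term disappears. Part (iii) gives a threshold: at $\alpha=0.01$ and $\Gamma=1$, positive accuracy can be guaranteed without annotation exactly when the benchmark accuracy exceeds about $13.8\%$.

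Theorem 1 is compatible with the confusability floor of Hassoon and Dredze (2026). That floor concerns distinguishing an isolated perturbation from an unknown feature of the valid dynamics. The present guarantee is relative to a class of audits and to a population of failures, and it is obtained without estimating the dynamics.

\section{An auditor that learns without feedback}

\subsection{Pooling alarms}

Fix $\eta>0$ and put $\beta=1-e^{-\eta}$. For a probability vector $\mu$ on $\cH$ and a trajectory $x$, define
\[r_t=\mu\{h:h(x)=t\},\qquad S_t=\mu\{h:h(x)>t\}.\]
Thus $S_0=1$ and $S_{T+1}=0$. Starting from $\Lambda_0=0$, set for $t=1,\ldots,T+1$
\[\Lambda_t=\begin{cases}\min\{\eta,\ \Lambda_{t-1}+r_t/S_t\},&S_t>0,\\ \eta,&S_t=0,\end{cases}\qquad p_t=\frac{e^{\Lambda_t}-e^{\Lambda_{t-1}}}{e^\eta-1}.\]
The process $\Lambda$ is a capped cumulative hazard of alarms, similar to the Nelson--Aalen estimator (Aalen, 1978) but with the survivors after step $t$ in the denominator. The $p_t$ are nonnegative and sum to one.

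The \emph{pooled audit} draws $U$ uniformly from $(0,1)$ and stops at the first $t$ with $e^{\Lambda_t}-1\ge U(e^\eta-1)$. It stops at $t$ with probability $p_t$, and its decision at $t\le T$ depends only on $U$ and $x_0,\ldots,x_t$.

Each $h\in\cH$ is assigned two gains,
\[\psi(h)=\beta\,(1-p_h)-\Lambda_{h-1},\qquad \chi(h)=\Lambda_{h-1}-\one\{h\le T\},\]
where $h$ in a subscript denotes $h(x)$. The first is used on audited trajectories. It rewards an audit for flagging an operation that the pooled audit would miss, and charges it for the alarms it waits through. The second is used on sound trajectories. It refunds the same charge and penalizes false alarms. Neither gain involves $\tau$.

\textbf{Lemma 2 (a surrogate for the unobserved loss).} Fix $\mu$ and $\eta$.

(i) On every trajectory, $\beta-\eta\le\psi(h)\le\beta$ for all $h$, and
\[\sum_h\mu(h)\psi(h)\le0,\qquad \sum_h\mu(h)\chi(h)\le0.\]

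(ii) On every trajectory, for every $h$ and every value of $\tau$,
\[\beta\,(1-p_\tau)\le\psi(h)+\eta\,\one\{h\ne\tau\}+\Lambda_{h-1}\one\{h=\tau\}.\]

(iii) Under (B), $\E_Q[\Lambda_{h-1}\one\{h=\tau\}]\le\Gamma\,\E_P[\Lambda_{h-1}]$ for every $h$.

Parts (ii) and (iii) show that the error $\hat\varepsilon$ of the pooled audit satisfies
\[\beta\,\hat\varepsilon\le\eta\,\err(h)+\Gamma\,\fa(h)+\big(\E_Q\psi(h)+\Gamma\,\E_P\chi(h)\big).\]
The quantity in parentheses can be estimated without annotation. By part (i), its average under $\mu$ is nonpositive. Repeatedly moving weight toward audits for which it is positive therefore makes it nearly nonpositive, on average over rounds, for every $h$ at once.

\subsection{The finite-sample guarantee}

Fix $\gamma\in(0,1]$, put $\theta=\gamma/(12\,\Gamma\,(\eta\vee1))$, and start with weights $w_1(h)=1$. In round $i=1,\ldots,m$:

\begin{enumerate}
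\item Normalize $w_i$ to a probability vector $\mu_i$.
\item Apply the pooled audit for $\mu_i$, with a fresh seed, to the audited trajectory $X_i$. Report the result $\hat\tau_i$.
\item Using $\mu_i$, compute $\psi_i$ on $X_i$ and $\chi_i$ on a sound trajectory $X_i'$. Update
\[w_{i+1}(h)=w_i(h)\big(1+\theta\,G_i(h)\big),\qquad G_i(h)=\psi_i(h)+(1+\gamma)\,\Gamma\,\chi_i(h).\]
\end{enumerate}

\textbf{Theorem 2 (localization without feedback).} Suppose that, conditionally on all earlier rounds, $X_i'$ has law $P$ and $(X_i,\tau_i)$ has a law $Q_i$ such that $(P,Q_i)$ satisfies (B). The law $Q_i$ may depend on the earlier rounds. Put
\[\hat\varepsilon=\frac1m\sum_{i=1}^m\Prb(\hat\tau_i\ne\tau_i),\qquad \bar\varepsilon(h)=\frac1m\sum_{i=1}^m\Prb\big(h(X_i)\ne\tau_i\big).\]
Then for every $h\in\cH$,
\[(1-e^{-\eta})\,\hat\varepsilon\ \le\ \big(1+\gamma(\eta\wedge1)\big)\,\eta\,\bar\varepsilon(h)+(1+\gamma)^2\,\Gamma\,\fa(h)+\frac{15\,\Gamma\,(\eta\vee1)\log N}{\gamma\,m}.\]

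For independent samples from a fixed model, applying the pooled audit for a uniformly chosen $\mu_i$ to a new trajectory has error exactly $\hat\varepsilon$. Letting $m\to\infty$ and then $\gamma\to0$ gives the upper bound in Theorem 1. A fixed choice of $\gamma$ gives an explicit rate.

\textbf{Corollary 2 (rate).} Suppose the samples are independent from a model in $\mathcal{M}$, and $N\ge2$. Put $\rho=\Gamma(4\alpha+15\log N/m)$. With $\gamma=1$ and $\eta=\min\{1,\sqrt{\rho/(3\varepsilon)}\}$, where $\eta=1$ if $\varepsilon=0$,
\[\hat\varepsilon\le\varepsilon+2\sqrt{3\varepsilon\rho}+2\rho.\]

For fixed $\Gamma$, and until $m$ reaches the order of $\log N/\alpha$, this has the order of the usual bound for empirical risk minimization on $m$ annotated examples. Beyond that point the gap in Theorem 1 dominates.

\textbf{Corollary 3 (infinite classes).} Let $\mathcal{C}$ be a countable class of measurable sets of prefixes with VC dimension $D\ge1$, and let $\cH$ consist of the audits that flag the first prefix lying in a given $C\in\mathcal{C}$. Put $\delta_m=3(D\log(2mT+1)+2)/m$. For independent samples from a model in $\mathcal{M}$, a learner with $2m$ trajectories of each kind attains the bound of Corollary 2 with $\varepsilon+\delta_m$ in place of $\varepsilon$ and $\rho=\Gamma(4\alpha+9\delta_m)$.

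For example, thresholds of linear functions of $d$-dimensional prefix embeddings have $D\le d+1$. The number of trajectories needed to compete with them is then nearly linear in $d$, whatever the dynamics.

\section{Gradual errors and a computable certificate}

Two features of Section 4 are inconvenient in practice. The best $\eta$ depends on $\varepsilon$, which is not observable. In addition, an error that accumulates gradually may be detectable only after a delay, so that exact localization is the wrong criterion.

A \emph{delay loss} is a function $\ell(t,\tau,x)\in[0,1]$ that is nondecreasing in $t$ for $t\ge\tau$. Examples include $\one\{t\ne\tau\}$, the indicator that $t$ lies outside a window $[\tau,\tau+k]$, and truncated absolute delay. Write $\ell(h)=\ell(h(X),\tau,X)$.

In this section all members of $\cH$ have false-alarm rate at most $\alpha$, a property that can be screened for on sound data. For each $g\in\cH$ and $K\in\{1,\ldots,m\}$, make one pass through $m$ audited trajectories. Start from uniform weights $\mu_1$. In round $i$, compute $R_t=1-S_t$ on $X_i$ using $\mu_i$, and set
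\[z_i(h)=\one\{h<g\}\,(1-KR_h)_+,\qquad \mu_{i+1}(h)\propto\mu_i(h)\exp\Big(z_i(h)\sqrt{8\log N/m}\Big).\]
The randomized audit $\sigma_{g,K}$ draws $i$ uniformly from $\{1,\ldots,m\}$ and $U$ uniformly from $(0,1)$. It stops at $g$ or at the first $t$ with $KR_t\ge U$ under $\mu_i$, whichever is earlier. For $\delta\in(0,1)$ put
\[\xi=\sqrt{\frac{\log(2N^2m/\delta)}{2m}},\qquad \hat C_{g,K}=(K+1)\Gamma\alpha+\max_{h\in\cH}\frac1m\sum_{i=1}^mz_i(h)+\xi.\]
Let $\hat C$ be the smallest of these numbers and $\sigma$ the corresponding audit.

\textbf{Theorem 3 (certified excess loss).} Assume (B), independent audited trajectories with law $Q$, and $\fa(h)\le\alpha$ for all $h\in\cH$. Put $\varepsilon_0=\min_{g\in\cH}Q(g>\tau)$. With probability at least $1-\delta$ over the training sample, both of the following hold.

(i) $\Gamma\,\fa(\sigma)\le\hat C$, and $\E_Q\,\ell(\sigma)\le\min_{h\in\cH}\E_Q\,\ell(h)+\hat C$ for every delay loss $\ell$.

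(ii) $\hat C\le\sqrt{2\Gamma\alpha\,\varepsilon_0}+3\Gamma\alpha+4\xi$.

Since $\varepsilon_0\le\min_h\err(h)$, Corollary 1 shows that the limiting error exceeds the minimax value by at most $3\Gamma\alpha$. A single audit serves all delay losses, even when different members of $\cH$ are best for different losses. The certificate $\hat C$ tells the user how much could be gained, at most, by collecting annotations and using them to choose a member of $\cH$.

\bigskip\begin{center}\large\textbf{Part II: Identifiability and lower bounds}\end{center}\medskip

\section{Indistinguishable populations}

\subsection{The identifiability limit}

The gap in Theorem 1 is not a sampling effect. It persists when both observable laws are known.

\textbf{Theorem 4 (indistinguishable populations).} Let $0\le\varepsilon\le b\le1$ with $b>0$, let $\Gamma\ge1$, and let $L,N$ be positive integers. There are audits $h_1,\ldots,h_N$ on trajectories of length $2L$, a law $P$, and laws $Q_1,\ldots,Q_N$ with the following properties.

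(i) Each $(P,Q_w)$ satisfies (B), and $X$ has the same marginal law under every $Q_w$.

(ii) $Q_w(h_w\ne\tau)=\varepsilon$ and $\Gamma\,\fa(h_w)\le\kl(\varepsilon,b)$ for every $w$.

(iii) Every estimator of $\tau$, including one that reads the whole trajectory and knows $P$ and the common marginal, has error at least $b\,(1-1/L-N^{-1/2})$ under some $Q_w$.

In the construction, a fraction $1-b$ of failures is obvious to every audit. On the remaining failures the alarms of the different audits are spread over many operations. Under $Q_w$, the alarm of $h_w$ marks the error. Alarms before it are false alarms, and alarms after it are symptoms. When $h_w$ is silent, the error occurred earlier and left no immediate trace. The quantity $\kl(\varepsilon,b)$ bounds the false-alarm rate needed to make all $N$ explanations consistent with one sound law.

\subsection{A single predictable corruption}

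Assumption (B) permits much more than the corruption model of Proposition 1(i). The extra generality does not affect the minimax value.

\textbf{Proposition 2 (competent agents).} For $\Gamma=1$, the value $\fR$ is unchanged if $\mathcal{M}$ is restricted to models with the following properties. Exactly one operation is corrupted; its position is determined by the question; its conditional law is at total variation distance one from the valid kernel; and every other operation follows the valid kernel.

Thus neither a minimum effect size nor correct execution after the error closes the gap when the valid kernels are unknown and unrestricted. Inherited corruption alone produces it. The proof uses a resampling device familiar from distribution-free lower bounds (Barber, 2020).

\subsection{Finite calibration}

A finite sound sample has the same effect as a positive false-alarm rate.

\textbf{Proposition 3 (calibration floor).} Fix $\varepsilon\in[0,1]$ and $\rho,\delta>0$. For all sufficiently large $n$ there is a class of $\lceil e^{\rho n}\rceil$ audits with the following property. Every learner given $n$ sound trajectories and the exact marginal law of audited trajectories has error at least $\min\{1,\cE(\varepsilon,\rho)\}-\delta$ in some model of $\mathcal{M}$ with $\alpha=0$ and $\Gamma=1$.

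By Corollary 1, and since $\cE(0,\rho)=\rho$, the terms of order $\sqrt{\varepsilon\log N/m}$ and $\log N/m$ in Corollary 2 cannot be replaced by terms of smaller order uniformly over classes.

\section{What the guarantee requires}

The procedure uses unannotated failures, combines several audits, and relies on their being stopping times. Each of these is necessary.

\textbf{Proposition 4 (sound trajectories alone).} For every $T$ and $\alpha\in(0,1]$ there is a class of $\lceil T/\alpha\rceil$ audits for which every learner that knows $P$ exactly, but sees no audited trajectory other than the one to be localized, has error at least $1-1/T$ in some model of $\mathcal{M}$ with $\varepsilon=0$ and $\Gamma=1$.

On the same class, unannotated failures reduce the limiting error to at most $\alpha$.

\textbf{Proposition 5 (selecting one audit).} For every $a\in(0,1)$ and $N$ there is a class of $N$ audits for which every learner that selects a member using only the unannotated training data has accuracy at most $a^2+1/N$ in some model of $\mathcal{M}$ with $\varepsilon=1-a$, $\alpha=0$, and $\Gamma=1$.

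Selection can therefore square the accuracy in a setting where pooling loses nothing.

A \emph{hindsight rule} is any measurable function $g$ of the complete trajectory with values in $\{1,\ldots,T+1\}$. Its error and false-alarm rate are defined as for audits.

\textbf{Proposition 6 (hindsight).}

(i) There is a class of $T$ hindsight rules and a family of models satisfying (B) with $\Gamma=1$, in each of which some rule has zero error and zero false-alarm rate, such that every learner without annotation has error at least $1-1/T$ in one of the models.

(ii) Suppose (B) holds, $P$ is generated by valid kernels, $\tau\le T$, and under $Q$ the operations after $\tau$ follow the valid kernels conditionally on $(\tau,x_0,\ldots,x_\tau)$. Then for every hindsight rule $g$ there is a randomized audit $h$ with $\fa(h)\le\fa(g)$ and $\err(h)\le\err(g)+\Gamma\,\fa(g)$.

Part (i) shows that time order is what makes learning without annotation possible. Part (ii) shows that, with a single error and correct execution afterward, requiring it costs little. The audit in part (ii) samples valid continuations, so implementing it requires access to the valid mechanism.

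\section{Limitations}

First, the results concern the first error. Assumption (B) says nothing about later operations and cannot support statements about them. The first error need not be the cause of the final outcome.

Second, the guarantees are relative to a class. Absolute accuracy cannot be certified without further information, because replacing $\tau$ by $1$ preserves both (B) and the observable laws. For the same reason, the unannotated data cannot reveal the value of $\Gamma$ appropriate to the true error times; it must come from the sampling design or be treated as a sensitivity parameter.

Third, Theorem 1 is a worst case over classes, lengths, and dynamics. Short trajectories or structured models, including the Gaussian bridge of Hassoon and Dredze (2026), may permit smaller error. The theorem also places no separate constraint on the learner's false-alarm rate, although Theorem 3 supplies one for its procedure.

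Finally, the procedures enumerate the class, and Corollary 3 is a statement about sample size rather than computation. We report no experiments.

\appendix

\section{Proofs}

Throughout, $0\log0=0$ and $\beta=1-e^{-\eta}$.

\subsection{Proposition 1 and Lemma 1}

\emph{Proposition 1.} For (i), use induction on $t$. At $t=0$ the inequality in (B) is an equality with $\Gamma=1$. Let $K_tf$ denote the integral of $f$ over $x_t$ under the valid kernel. Conditioning on $\mathcal{G}_t$ gives
\[\E_Q[f\,\one\{\tau>t\}]=\E_Q[(K_tf)\,\one\{\tau>t\}]\le\E_Q[(K_tf)\,\one\{\tau>t-1\}]\le\E_P[K_tf]=\E_Pf.\]
For (ii), the submitted law has density at most $\Gamma_1$ with respect to the original law. For (iii), under the population law,
\[\E[f\,\one\{t<\tau\le T\}]\le(1-p)\,\E[f\,\one\{\tau>t\}]\le\frac{1-p}{p}\,\E[f\,\one\{\tau=T+1\}].\]
The left side is $(1-\pi)\E_Q[f\one\{\tau>t\}]$, and the last expectation is $\pi\E_Pf$. $\square$

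\emph{Lemma 1.} Applying (B) to $f=\one\{h=t\}$ gives
\[Q(h<\tau)=\sum_{t=1}^TQ(h=t,\ \tau>t)\le\Gamma\sum_{t=1}^TP(h=t).\]
For a randomized audit, average over the seed. $\square$

\subsection{Lemma 2}

Put $y_t=\eta-\Lambda_t$ and $F(y)=y-1+e^{-y}$. On $[0,\infty)$ the function $F$ is nonnegative and convex, with $F'(y)=1-e^{-y}\ge0$ and $F'(0)=0$. Also $F(\eta)=\eta-\beta$ and $\beta p_t=e^{-y_t}-e^{-y_{t-1}}$. An audit that stops at $t$ therefore has gain
\begin{equation}\label{eq:psi}
\psi=\beta-\beta p_t-\eta+y_{t-1}=F(y_{t-1})+F'(y_t)-F(\eta).
\end{equation}
This gives $\psi\ge\beta-\eta$, and $\psi\le\beta$ is immediate from the definition.

By construction $S_t(y_{t-1}-y_t)\le r_t$, with equality whenever $y_t>0$. If $y_t=0$ then $F'(y_t)=0$. In either case, convexity gives
\[r_t\,F'(y_t)=S_t\,(y_{t-1}-y_t)\,F'(y_t)\le S_t\big(F(y_{t-1})-F(y_t)\big).\]
Adding $r_tF(y_{t-1})$ and using $S_{t-1}=S_t+r_t$,
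\[r_t\big(F(y_{t-1})+F'(y_t)\big)\le S_{t-1}F(y_{t-1})-S_tF(y_t).\]
The right side sums to $F(\eta)$ over $t=1,\ldots,T+1$. Since $\sum_tr_t=1$, equation \eqref{eq:psi} yields $\sum_h\mu(h)\psi(h)\le0$.

Next put $\lambda_t=\Lambda_t-\Lambda_{t-1}\ge0$, so that
\begin{equation}\label{eq:lam}
\Lambda_{h-1}=\sum_{t=1}^T\lambda_t\,\one\{h>t\}.
\end{equation}
Then $\sum_h\mu(h)\Lambda_{h-1}=\sum_{t\le T}\lambda_tS_t\le\sum_{t\le T}r_t=\mu\{h\le T\}$. This completes (i).

In (ii), the two sides are equal if $h=\tau$. If $h\ne\tau$, the right side is $\psi(h)+\eta\ge\beta$.

For (iii), $\lambda_t\one\{h>t\}$ is nonnegative and $\mathcal{F}_t$-measurable. By \eqref{eq:lam} and (B),
\[\E_Q[\Lambda_{h-1}\one\{h=\tau\}]\le\sum_{t=1}^T\E_Q\big[\lambda_t\one\{h>t\}\one\{\tau>t\}\big]\le\Gamma\,\E_P[\Lambda_{h-1}].\qquad\square\]

\subsection{Theorem 2 and Corollaries 2 and 3}

\emph{Theorem 2.} Lemma 2(i) gives $|\psi_i|\le\eta$, and clearly $|\chi_i|\le\eta\vee1$. Hence $|\theta G_i|\le1/4$, so all weights are positive. Lemma 2(i) also gives $\sum_h\mu_i(h)G_i(h)\le0$. The total weight therefore never increases, and $w_{m+1}(h)\le N$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
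\begin{equation}\label{eq:prod}
\sum_{i=1}^m\big(G_i(h)-\theta\,G_i(h)^2\big)\le\frac{\log N}{\theta}.
\end{equation}

Put $\kappa=\gamma/(2+\gamma)$ and $\kappa_1=2\theta\eta$. Then
\[\kappa_1\le\frac{\gamma(\eta\wedge1)}{6}\le\kappa,\qquad 2\theta(1+\gamma)\Gamma(\eta\vee1)=\frac{\gamma(1+\gamma)}{6}\le\kappa,\qquad (1+\gamma)(1-\kappa)=1+\kappa.\]
Fix $h$ and a round $i$, and suppress $h$ in the gains. Using $(u+v)^2\le2u^2+2v^2$,
\[G_i-\theta G_i^2\ge\big(\psi_i-\kappa_1|\psi_i|\big)+(1+\gamma)\,\Gamma\,\big(\chi_i-\kappa|\chi_i|\big).\]
If $z\ge u-v$ with $u,v\ge0$, and $k\in[0,1]$, then $z-k|z|\ge(1-k)u-(1+k)v$, because $z\mapsto z-k|z|$ is nondecreasing. Apply this to $\psi_i$ using Lemma 2(ii), and to $\chi_i$ using its definition.

Now condition on the earlier rounds, which fixes $\mu_i$. Let $\hat\varepsilon_i=\E_{Q_i}[1-p_\tau]$ be the conditional error of the report, let $\varepsilon_i=Q_i(h\ne\tau)$, and let $M_i=\E_P[\Lambda_{h-1}]$. By Lemma 2(iii), the conditional expectation of $G_i-\theta G_i^2$ is at least
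\[(1-\kappa_1)\beta\hat\varepsilon_i-(1+\kappa_1)(\eta\varepsilon_i+\Gamma M_i)+(1+\gamma)\Gamma\big((1-\kappa)M_i-(1+\kappa)\fa(h)\big).\]
The coefficient of $M_i$ is $\Gamma(\kappa-\kappa_1)\ge0$, so the terms involving $M_i$ may be dropped. Taking expectations in \eqref{eq:prod} gives
\[(1-\kappa_1)\,\beta\hat\varepsilon\le(1+\kappa_1)\,\eta\,\bar\varepsilon(h)+(1+\gamma)(1+\kappa)\,\Gamma\,\fa(h)+\frac{\log N}{\theta m}.\]
Divide by $1-\kappa_1\ge5/6$ and use
\[\frac{1+\kappa_1}{1-\kappa_1}\le1+\gamma(\eta\wedge1),\qquad \frac{1+\kappa}{1-\kappa_1}\le1+\gamma,\qquad \frac{1}{\theta(1-\kappa_1)}\le\frac{15\,\Gamma(\eta\vee1)}{\gamma}.\qquad\square\]

\emph{Corollary 2.} For $\gamma=1$ and $\eta\le1$, Theorem 2 gives $\beta\hat\varepsilon\le(1+\eta)\eta\varepsilon+\rho$. Since $1/\beta\le1+1/\eta$,
\[\hat\varepsilon\le(1+\eta)^2\varepsilon+(1+1/\eta)\rho\le\varepsilon+3\eta\varepsilon+\rho+\rho/\eta.\]
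If $\rho\le3\varepsilon$, the stated $\eta$ gives $\varepsilon+2\sqrt{3\varepsilon\rho}+\rho$. Otherwise $\eta=1$ and $3\varepsilon\le\sqrt{3\varepsilon\rho}$. $\square$

\emph{Corollary 3.} On $2m$ trajectories the audits produce at most $\Pi=(2mT+1)^D$ distinct vectors of stopping times, by Sauer's lemma applied to the $2mT$ prefixes (Sauer, 1972). Use $m$ trajectories of each kind to select one representative of each vector. Let $h$ be the benchmark audit and $\tilde h$ its representative.

We use the following bound (Blumer et al., 1989). If a countable family of sets has at most $\Pi$ traces on any $2m$ points, then the probability that some member has measure greater than $u$ but contains none of $m$ independent sample points is at most $2\Pi\,2^{-mu/2}$. Apply it to the sets $\{h'\ne h\}$, $h'\in\cH$, once under $P$ and once under $Q$. Integrating over $u$ shows that $P(\tilde h\ne h)$ and $Q(\tilde h\ne h)$ each have expectation at most $2(\log(2\Pi)+1)/(m\log2)\le\delta_m$.

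Run the procedure on the representatives with the remaining data. Theorem 2 applies conditionally on the first sample, and its right side is linear in $\err(\tilde h)$ and $\fa(\tilde h)$. Their expectations are at most $\varepsilon+\delta_m$ and $\alpha+\delta_m$, and $\log\Pi/m\le\delta_m/3$. The computation for Corollary 2 completes the proof. $\square$

\subsection{Theorem 3}

For every delay loss and every pair of audits,
\[\ell(\sigma)\le\ell(h)+\one\{\sigma<\tau\}+\one\{h<\sigma\},\]
because monotonicity applies when $\tau\le\sigma\le h$. By Lemma 1, the excess loss of $\sigma$ over $h$ is therefore at most $\Gamma\,\fa(\sigma)+Q(h<\sigma)$.

Fix $(g,K)$. Given $i$ and the trajectory, the probability over $U$ that $\sigma_{g,K}>t$ is $\one\{g>t\}(1-KR_t)_+$ for $t\le T$. Two facts follow. First, $\E_PR_T\le\alpha$, so $\fa(\sigma_{g,K})\le(K+1)\alpha$. Second, for the realized training sample,
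\[Q(h<\sigma_{g,K})=\frac1m\sum_{i=1}^m\E\big[z_i(h)\mid X_1,\ldots,X_{i-1}\big].\]
For an adapted sequence in $[0,1]$, the average exceeds, or falls below, the average of the conditional means by more than $\xi$ with probability at most $e^{-2m\xi^2}$ in each direction (the Hoeffding--Azuma inequality; Cesa-Bianchi and Lugosi, 2006, Appendix A). A union bound over the $N^2m$ triples $(g,K,h)$ shows that, with probability at least $1-\delta/2$,
\[\Gamma\,\fa(\sigma_{g,K})+\max_hQ(h<\sigma_{g,K})\le\hat C_{g,K}\qquad\text{for all }(g,K).\]
This proves (i).

For (ii), let $g$ attain $\varepsilon_0$. On any trajectory,
\[\sum_h\mu_i(h)z_i(h)=\sum_{t<g}r_t(1-KR_t)_+\le\frac{\one\{g>\tau\}}{2K}+R_{\tau-1}.\]
Indeed, the sum is always at most $\int_0^1(1-Ku)_+\,du=1/(2K)$, and it is at most $R_{\tau-1}$ when $g\le\tau$. By Lemma 1, $\E_QR_{\tau-1}=\sum_h\mu_i(h)Q(h<\tau)\le\Gamma\alpha$.

Exponential weights with the stated rate and gains in $[0,1]$ satisfy
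\[\max_h\sum_iz_i(h)\le\sum_i\sum_h\mu_i(h)z_i(h)+\sqrt{(m/2)\log N}\]
(Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The last term is at most $m\xi$. One more application of the Hoeffding--Azuma inequality shows that, for a fixed $K$ and with probability at least $1-\delta/2$,
\[\hat C_{g,K}\le(K+2)\Gamma\alpha+\frac{\varepsilon_0}{2K}+3\xi.\]
Take $K=\lceil\sqrt{\varepsilon_0/(2\Gamma\alpha)}\,\rceil$ clipped to $[1,m]$, and $K=m$ if $\alpha=0$. Then $K\Gamma\alpha+\varepsilon_0/(2K)\le\sqrt{2\Gamma\alpha\varepsilon_0}+\Gamma\alpha+1/(2m)$, and $1/(2m)\le\xi$. $\square$

\subsection{Theorem 4}

Take $\Gamma=1$ first. Put $c=1-\varepsilon/b$ and $q=c/L$. The question is constant. An operation is a blank, one of the symbols $\star$ and $\dagger$, or a subset of $\{1,\ldots,N\}$. Audit $h_i$ flags the first operation that is $\star$ or is a set containing $i$.

\emph{Audited trajectories.} With probability $1-b$, every operation is $\star$ and $\tau=1$. Otherwise, draw independent $J_1,\ldots,J_N$, each equal to $j$ with probability $q$ for $j=1,\ldots,L$ and equal to zero with probability $1-c$. The first $L$ operations are blank, and operation $L+j$ is $A_j=\{i:J_i=j\}$. Under $Q_w$, set $\tau=L+J_w$ if $J_w\ge1$, and draw $\tau$ independently and uniformly from $\{1,\ldots,L\}$ if $J_w=0$. The marginal law of $X$ does not depend on $w$, and $Q_w(h_w\ne\tau)=b(1-c)=\varepsilon$.

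\emph{Sound trajectories.} Define
\[v_j=\frac{c-jq}{1-jq}=1-\frac{1-c}{1-jq}\quad(1\le j<L),\qquad v_L=0.\]
This sequence is nonincreasing and lies in $[0,1]$. Draw $A_1,\ldots,A_L$ as above, together with an independent $V\in\{0,\ldots,L-1\}$ satisfying $\Prb(V\ge j)=bv_j$ for $j\ge1$. The first $L$ operations are blank. Operation $L+j$ is $A_j$ if $j\le V$ and is $\dagger$ otherwise.

\emph{Domination.} For $t\le L$, the only prefix compatible with $\tau>t$ is blank, and it has $P$-probability one. For $t=L+j$ with $j<L$, let $\nu$ be the law of $(A_1,\ldots,A_j)$. The prefix displaying sets $a_1,\ldots,a_j$ occurs together with $\tau>t$ with $Q_w$-probability
\[b\,\nu(a_1,\ldots,a_j)\,\one\{w\notin a_1\cup\cdots\cup a_j\}\,\frac{c-jq}{1-jq}.\]
Its $P$-probability is $b\,v_j\,\nu(a_1,\ldots,a_j)$, which is at least as large. Finally, $\tau>2L$ never occurs. Hence (B) holds.

\emph{False alarms.} Comparing a right-endpoint sum with the integral of a nonincreasing function,
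\[\fa(h_i)=\sum_{j=1}^Lb\,v_j\,q\le b\int_0^c\Big(1-\frac{1-c}{1-u}\Big)du=b\big(c+(1-c)\log(1-c)\big)=\kl(\varepsilon,b).\]

\emph{Error.} Let $w$ be uniform. It is independent of the trajectory and of any unannotated training data. Given a trajectory that does not consist of stars, the posterior probability of $\tau=t$ is at most $1/L$ for $t\le L$ and equals $|A_j|/N$ for $t=L+j$. Since $q\le1/L$, the largest posterior probability is at most
\[\frac1L+\Big(\sum_{j=1}^L\big(|A_j|/N-q\big)^2\Big)^{1/2}.\]
The square root has expectation at most $\sqrt{Lq/N}\le N^{-1/2}$. The error averaged over $w$ is therefore at least $b(1-1/L-N^{-1/2})$.

For $\Gamma>1$, replace $P$ by the mixture that gives weight $1/\Gamma$ to $P$ and the remaining weight to the trajectory consisting of $\dagger$. Then (B) holds with constant $\Gamma$, and every false-alarm rate is divided by $\Gamma$. $\square$

\subsection{Theorem 1 and Corollary 1}

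\emph{Theorem 1.} For $b\ge\varepsilon$, differentiation in $\eta$ gives
\[\sup_{\eta>0}\big\{(1-e^{-\eta})\,b-\eta\varepsilon\big\}=\kl(\varepsilon,b).\]
The supremum is attained at $\eta=\log(b/\varepsilon)$ when $b>\varepsilon>0$, and is a limit otherwise. Thus $b\ge\varepsilon$ satisfies $\kl(\varepsilon,b)\le u$ if and only if $b\le(\eta\varepsilon+u)/(1-e^{-\eta})$ for all $\eta>0$. The infimum of these ratios is at least $\varepsilon$, so it equals $\cE(\varepsilon,u)$.

For the upper bound, fix $\cH$, $\eta$, and $\gamma$. The bound of Theorem 2 is uniform over $\mathcal{M}$, and its last term vanishes as $m\to\infty$. Let $\gamma\to0$ and take the infimum over $\eta$. For the lower bound, put $b=\min\{1,\cE(\varepsilon,\Gamma\alpha)\}$. If $b>0$, Theorem 4 gives models in $\mathcal{M}$ on which every learner, at every $m$, has worst-case error at least $b(1-1/L-N^{-1/2})$. Let $L,N\to\infty$.

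With annotation, empirical risk minimization over a finite class has limiting error at most $\varepsilon$, uniformly over $\mathcal{M}$. Conversely, when $b=\varepsilon>0$ all the laws $Q_w$ in Theorem 4 coincide. Annotations then carry no information, and the same lower bound gives $\varepsilon$. $\square$

\emph{Corollary 1.} The case $\varepsilon=0$ is immediate. Otherwise $\kl(\varepsilon,b)=\int_\varepsilon^b(s-\varepsilon)s^{-1}\,ds$, so
\[\frac{(b-\varepsilon)^2}{2b}\le\kl(\varepsilon,b)\le\frac{(b-\varepsilon)^2}{2\varepsilon}.\]
The right inequality gives the lower bound in (i). The left inequality, applied at $b=\fR\le1$, gives (ii). For the upper bound in (i), put $z=\sqrt{2u/\varepsilon}$ and $b=\varepsilon(1+z+z^2/2)$. Since $\log(1+z+z^2/2)\le z$, we have $\kl(\varepsilon,b)\ge\varepsilon z^2/2=u$. Part (iii) restates $\Gamma\alpha<\kl(\varepsilon,1)$. $\square$

\subsection{Propositions 2 and 3}

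\emph{Proposition 2.} Only the lower bound requires proof. Start from a model $(P,Q_w)$ of Theorem 4 with $\Gamma=1$. Its alphabet is finite and $\tau\le T$.

We first construct a coupling $(X',X,\tau)$ with $X'\sim P$, $(X,\tau)\sim Q_w$, and $x_t'=x_t$ for $t<\tau$. For each $t$ and each prefix $u$ of $t-1$ operations, reserve mass $Q_w(\tau=t,\ u)$ from the $P$-mass of complete trajectories extending $u$. Make these reservations in the order $t=T,\ldots,1$. When $(t,u)$ is reached, the mass already reserved among extensions of $u$ is $Q_w(\tau>t,\ u)$. Together with the new demand this equals $Q_w(\tau>t-1,\ u)$, which is at most $P(u)$ by (B), or trivially when $t=1$. Every reservation is therefore feasible, and together they exhaust $P$. Given $(X,\tau)$, draw $X'$ from the corresponding normalized reservation.

Append an independent fair bit to each operation of $X'$. Append the same bits to $X$, except that the bit at $\tau$ is reversed. Each of the two bit sequences is then uniform and independent of $(X',X,\tau)$. The extended trajectories first differ exactly at $\tau$.

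Draw a table of $M$ independent copies $(X_j',X_j,\tau_j)$, and define a new model in which the question is uniform on $\{1,\ldots,M\}$. On question $j$, the valid mechanism emits the next operation of $X_j'$ if the history so far agrees with $X_j'$, and emits the next operation of $X_j$ otherwise. An audited run replaces operation $\tau_j$ by that of $X_j$ and follows the valid mechanism at all other steps. It therefore produces $X_j$. This model has all the required properties, and it satisfies (B) by Proposition 1(i). The audits ignore the bits and the question. Taking the question space to be the positive integers makes the class independent of $M$.

The $2m+1$ observed questions are distinct with probability at least $1-(2m+1)^2/M$. On that event, after averaging over the table, the data are those of Theorem 4 with independent bits and questions attached. Hence, as $M\to\infty$ with $m$ fixed, the error averaged over $w$ and the table is at least $b(1-1/L-N^{-1/2})-o(1)$. The error and false-alarm rate of $h_w$ in the new model are averages of $M$ independent indicators. They converge in probability to their original values, and are exactly zero if those values are zero.

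It remains to allow for this fluctuation. If $\varepsilon>0$, run the construction with some $\varepsilon'<\varepsilon$, and otherwise with $\varepsilon'=0$. If $\alpha>0$, choose $b\le1$ with $\kl(\varepsilon',b)<\alpha$, and otherwise choose $b=\varepsilon'$. The new model then belongs to $\mathcal{M}$ with probability tending to one, so discarding the other tables changes the average error by $o(1)$. By continuity of $\kl$, such $b$ can be taken arbitrarily close to $\min\{1,\cE(\varepsilon,\alpha)\}$; when this value is zero there is nothing to prove. Let $L,N\to\infty$. $\square$

\emph{Proposition 3.} Choose $b\in[\varepsilon,1]$ with $b>0$, $\kl(\varepsilon,b)<\rho$, and $b\ge\min\{1,\cE(\varepsilon,\rho)\}-\delta/3$. Choose $L\ge3/\delta$ and $N=\lceil e^{\rho n}\rceil$. Use the audits and laws $Q_w$ of Theorem 4. Let $P_w$ be the law obtained by drawing $(X,\tau)\sim Q_w$ and replacing every operation from $\tau$ onward by $\dagger$. Then $(P_w,Q_w)$ satisfies (B) with $\Gamma=1$, and $h_w$ never flags under $P_w$.

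Let $w$ be uniform. A sound trajectory truncated within the first $L$ operations has a likelihood that does not depend on $w$. One truncated at $L+j$ and displaying $a_1,\ldots,a_{j-1}$ has likelihood
\[b\,\nu(a_1,\ldots,a_{j-1})\,\frac{q}{1-(j-1)q}\,\one\{w\notin a_1\cup\cdots\cup a_{j-1}\}.\]
The posterior of $w$ is therefore uniform on the set $W$ of indices displayed in none of the $n$ sound trajectories. The error computation in Appendix A.5, restricted to $W$, gives conditional error at least $b(1-1/L-|W|^{-1/2})$.

For the $k$th sound trajectory, put $Z_k=-\log(1-(j-1)q)$ if it is truncated at $L+j$, and $Z_k=0$ otherwise. Given $w$ and the truncation times, $|W|-1$ is binomial with $N-1$ trials and success probability $\exp(-\sum_kZ_k)$. The $Z_k$ are bounded, independent, and identically distributed, with a law not depending on $n$. Moreover,
\[\E Z_k=-b\sum_{j=1}^Lq\log\big(1-(j-1)q\big)\le-b\int_0^c\log(1-u)\,du=\kl(\varepsilon,b)<\rho.\]
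By the law of large numbers, the binomial mean tends to infinity in probability, and hence so does $|W|$. Thus $\E|W|^{-1/2}\le\delta/3$ for large $n$. $\square$

\subsection{Propositions 4, 5 and 6}

\emph{Proposition 4.} Put $N=\lceil T/\alpha\rceil\ge T$. Under $P$, the operations form a uniformly random sequence of $T$ distinct elements of $\{1,\ldots,N\}$. Audit $h_i$ flags the operation equal to $i$, so $\fa(h_i)=T/N\le\alpha$. Under $Q_w$, draw $\tau$ uniformly from $\{1,\ldots,T\}$ and draw $X$ from $P$ conditioned on $x_\tau=w$. Then $h_w=\tau$.

For a prefix $u$ of $t<T$ distinct elements other than $w$,
\[\frac{Q_w(\tau>t,\ u)}{P(u)}=\frac{T-t}{T}\cdot\frac{N}{N-t}\le1,\]
and all other prefixes have probability zero jointly with $\tau>t$. Hence (B) holds. If $w$ is uniform, then $X\sim P$ independently of $\tau$, so every estimator is correct with probability at most $1/T$. $\square$

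\emph{Proposition 5.} Use Theorem 4 with $L=1$, $b=1$, and $\varepsilon=1-a$. Since $v_1=0$, every audit has false-alarm rate zero. Under $Q_w$, audit $h_w$ has accuracy $a$, whereas $h_i$ with $i\ne w$ has accuracy $\Prb(J_i=J_w=1)=a^2$. The training data are independent of a uniform $w$, so the learner selects $h_w$ with probability $1/N$. $\square$

\emph{Proposition 6.} For (i), let the sound trajectory be blank throughout, and let the audited trajectory be blank except for $x_T=\star$. Under $Q_w$, set $\tau=w$, for $w=1,\ldots,T$. Condition (B) holds with $\Gamma=1$. Let $g_w$ return $w$ if $x_T=\star$ and $T+1$ otherwise. It has zero error under $Q_w$ and zero false-alarm rate. The observable data do not depend on $w$, so every learner has average accuracy at most $1/T$.

For (ii), at each $t$ use fresh randomness to complete $x_0,\ldots,x_t$ to a trajectory $Y^{(t)}$ with the valid kernels. Let $h$ be the first $t$ with $g(Y^{(t)})=t$, or $T+1$ if there is none. Under $P$, each $Y^{(t)}$ has law $P$, so $\fa(h)\le\sum_{t\le T}P(g=t)=\fa(g)$. Under $Q$, the pair $(Y^{(\tau)},\tau)$ has the law of $(X,\tau)$. If $h\ne\tau$, then either $g(Y^{(\tau)})\ne\tau$ or $h<\tau$. The first event has probability $\err(g)$, and the second has probability at most $\Gamma\,\fa(g)$ by Lemma 1. $\square$

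\section*{References}

Aalen, O. (1978). Nonparametric inference for a family of counting processes. \emph{The Annals of Statistics}, 6(4):701--726.

Balcan, M.-F., Blum, A., Li, Z., and Sharma, D. (2025). On learning verifiers and implications to chain-of-thought reasoning. arXiv:2505.22650.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? \emph{Electronic Journal of Statistics}, 14(2):3487--3524.

Bell, R. M. and Cover, T. M. (1980). Competitive optimality of logarithmic investment. \emph{Mathematics of Operations Research}, 5(2):161--166.

Blanchard, G., Lee, G., and Scott, C. (2010). Semi-supervised novelty detection. \emph{Journal of Machine Learning Research}, 11:2973--3009.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1989). Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36(4):929--965.

Bousquet, O., Kane, D., and Moran, S. (2019). The optimal approximation factor in density estimation. In \emph{Proceedings of the 32nd Conference on Learning Theory}. PMLR.

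Cesa-Bianchi, N. and Lugosi, G. (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press, Cambridge.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66:321--352.

Cheng, Y., Jiang, Z., Munagala, K., and Wang, K. (2020). Group fairness in committee selection. \emph{ACM Transactions on Economics and Computation}, 8(4).

Feng, N., Sui, Y., Hou, S., Wu, G., and Cresswell, J. C. (2026). Conformal agent error attribution. arXiv:2605.06788.

Fishburn, P. C. (1984). Probabilistic social choice based on simple voting comparisons. \emph{The Review of Economic Studies}, 51(4):683--692.

Freund, Y. and Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55(1):119--139.

Hanawal, M., Szepesv\'ari, C., and Saligrama, V. (2016). Sequential learning without feedback. arXiv:1610.05394.

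Hassoon, A. and Dredze, M. (2026). Innovation-residual auditing of autonomous analysis agents: localization, detection limits, error control, and identifiability. arXiv preprint, August 2026.

Jia, Z., Rakhlin, A., and Xie, T. (2025). Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv:2502.10581.

Littlestone, N. and Warmuth, M. K. (1994). The weighted majority algorithm. \emph{Information and Computation}, 108(2):212--261.

Nguyen-Thanh, D., Fang, J., Li, B., Fang, Z., and Du, S. (2026). Can failed trajectories reveal where agents go wrong? Agentic failure attribution without step-level labels. arXiv:2610.13105.

Sauer, N. (1972). On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13(1):145--147.

Yeh, S., Zhu, Y., Deep, S., and Li, S. (2026). Tracing agentic failure from the flow of success. arXiv:2607.12747.

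Zhang, S., Yin, M., Zhang, J., Liu, J., Han, Z., Zhang, J., Li, B., Wang, C., Wang, H., Chen, Y., and Wu, Q. (2025). Which agent causes task failures and when? On automated failure attribution of LLM multi-agent systems. In \emph{Proceedings of the 42nd International Conference on Machine Learning}, pp.\ 76583--76599. PMLR.

\end{document}
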